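\documentclass[10pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Detecting positive definite eigenvectors]{On the complexity of detecting positive definite eigenvectors of nonlinear cone maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lemmens and White showed that an algorithm of Lemmens, Lins and Nussbaum needs $\binom{n}{\lceil n/2\rceil}$ test vectors to confirm that an order-preserving homogeneous map on the standard positive cone has a nonempty bounded set of positive eigenvectors. We study the same task on the cone of $n\times n$ positive semidefinite matrices, for arbitrary algorithms that access the map by evaluating it. In the complex case every such algorithm, even a randomised one with bounded error, needs $2^{\lfloor n^2/4\rfloor-2}$ evaluations on a certain map with a unique positive eigenvector. Conversely, $2^{\lfloor n^2/4\rfloor}n^{O(1)}\log\kappa$ evaluations suffice for every map with a unique positive eigenvector and condition number $\kappa$. In the real case the exponential factor is $2^{n^2/8+O(n)}$. We also extend the detection algorithm to all finite dimensional cones. For maps with a unique positive eigenvector $u$, the least number of test vectors it requires is, in the worst case, the illumination number of the order interval $[0,u]$ modulo $u$.
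\end{abstract}

\maketitle

\section{Introduction}
Perron-Frobenius theory began with nonnegative matrices, but much of it uses only that a map respects the ordering of a cone and commutes with positive scalars. The resulting nonlinear theory is presented in \cite{LNBook}.

Let $C$ be a closed convex cone with nonempty interior $C^\circ$ in a finite dimensional real vector space, with $C\cap(-C)=\{0\}$, and write $x\leq y$ if $y-x\in C$. A map $f\colon C^\circ\to C^\circ$ is {\em order-preserving} if $x\leq y$ implies $f(x)\leq f(y)$, and {\em homogeneous} if $f(\lambda x)=\lambda f(x)$ for $\lambda>0$. An eigenvector in $C^\circ$ is called {\em positive}, and $\E(f)$ denotes the set of positive eigenvectors. Uniqueness of an eigenvector will always mean uniqueness up to scaling.

A basic problem is to recognise that $\E(f)$ is nonempty. On the standard positive cone $\R^n_{\geq0}$ there are combinatorial sufficient conditions \cite{AGH,GG}, as well as necessary and sufficient conditions for $\E(f)$ to be nonempty and bounded in Hilbert's metric \cite{LLN,Li}. The condition of Lemmens, Lins and Nussbaum \cite{LLN} can be confirmed by evaluating $f$ at finitely many test vectors. Lemmens and White \cite{LW} used Sperner theory to show that the least number of vectors for this test is $\binom{n}{\lceil n/2\rceil}$, and they raised the question of how to generate the vectors efficiently.

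Many applications live instead on the cone of positive semidefinite matrices. Tyler's scatter estimator \cite{Ty} is a positive eigenvector of $X\mapsto\sum_i v_iv_i^*/\langle X^{-1}v_i,v_i\rangle$, and operator scaling \cite{Gu} asks for a positive eigenvector of $X\mapsto T^*(T(X)^{-1})^{-1}$, where $T$ is a positive linear map. For general cones there is a criterion in terms of horofunctions \cite[Proposition 2.2]{LLN}, and it is asked there when this criterion can be verified by computation. We know of no earlier estimates for the cost of doing so on the semidefinite cone, where the finite Boolean lattice is replaced by the lattice of all subspaces.

The purpose of this paper is to determine that cost. For maps with a unique positive eigenvector on the $n\times n$ complex positive definite matrices, we show that the worst-case number of evaluations is
\[
2^{\lfloor n^2/4\rfloor},
\]
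up to a polynomial in $n$ and the logarithm of a condition number. For real matrices the exponential factor is $2^{n^2/8+O(n)}$. The lower bound (Theorem \ref{thm:lower}) holds for every algorithm that accesses the map through its values. The upper bound (Theorem \ref{thm:upper}) includes the evaluations spent on finding the test vectors, but not the computation between evaluations. It rests on a detection test that is valid on every cone (Theorem \ref{thm:test}). Some restriction such as uniqueness is unavoidable, see Proposition \ref{prop:nobound}.

\section{Preliminaries}
Throughout, $C$ is a cone as above in a space $V$ of dimension $D\geq2$, and $C^*$ is its dual cone. For $x\in C^\circ$ the set $S_x:=\{\varphi\in C^*\colon\varphi(x)=1\}$ is compact and convex. For $v\in V$ put
\[
M(v/x):=\max_{\varphi\in S_x}\varphi(v)\mbox{\quad and\quad}m(v/x):=\min_{\varphi\in S_x}\varphi(v),
\]
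and let $S_x^+(v)$ and $S_x^-(v)$ be the faces of $S_x$ on which the maximum and the minimum are attained. These numbers are the best constants in $m(v/x)x\leq v\leq M(v/x)x$. {\em Hilbert's metric} is given by
\[
d_H(x,y):=\log M(y/x)-\log m(y/x)\mbox{\quad for }x,y\in C^\circ.
\]
Fix $\varphi_0$ in the interior of $C^*$ and let $\Sigma:=\{x\in C^\circ\colon\varphi_0(x)=1\}$. We use the following facts from \cite[Chapter 2]{LNBook}. The function $d_H$ depends only on the rays of its arguments and is a complete metric on $\Sigma$ inducing the usual topology. Its balls are convex, its closed balls are compact, and straight segments are geodesics. Order-preserving homogeneous maps are nonexpansive under $d_H$ and continuous on $C^\circ$.

For $C=\R^n_{\geq0}$, \cite[Theorem 5.1]{LLN} says that $\E(f)$ is nonempty and bounded precisely when every nonempty proper subset $J$ of $\{1,\ldots,n\}$ admits $x\in C^\circ$ with
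\begin{equation}\label{eq:LLN}
\max_{j\in J}\frac{f(x)_j}{x_j}<\min_{j\notin J}\frac{f(x)_j}{x_j}.
\end{equation}
In Section 3 we prove a version for arbitrary cones.

\begin{theorem}\label{thm:test}
Let $f\colon C^\circ\to C^\circ$ be order-preserving and homogeneous. Then $\E(f)$ is nonempty and bounded under $d_H$ if and only if there is a finite set $\mathcal{X}\subset C^\circ$ such that for each nonzero $y\in\partial C$ some $x\in\mathcal{X}$ satisfies
\begin{equation}\label{eq:test}
\max_{\varphi\in S_x^+(y)}\varphi(f(x))<\min_{\psi\in S_x^-(y)}\psi(f(x)).
\end{equation}
\end{theorem}

We call such a set a {\em test set} for $f$, and write $t(f)$ for the least size of a test set. On the standard cone, (\ref{eq:LLN}) implies (\ref{eq:test}) for all $y$ with support $J$. The theorem gives the following extension of the algorithm in \cite{LLN}.

\begin{algorithm}\label{alg:random}
Start with $\mathcal{X}=\emptyset$ and repeat the following steps.
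\begin{description}
\item[Step 1] Draw $x$ from a fixed distribution with full support on $\Sigma$, evaluate $f(x)$, and add $x$ to $\mathcal{X}$.
\item[Step 2] Halt if $\mathcal{X}$ is a test set for $f$.
\end{description}
\end{algorithm}

Step 2 needs no further values of $f$, and for a semialgebraic cone it amounts to deciding a first-order sentence over the reals. We will see that the algorithm halts almost surely if $\E(f)$ is nonempty and bounded. The least possible number of iterations is $t(f)$.

To measure the difficulty of the task itself we allow more general methods. A {\em procedure} evaluates an unknown order-preserving homogeneous map $f$ at adaptively chosen points, and may at some stage halt. Between evaluations it can perform arbitrary computations with real numbers. It is {\em sound} if it halts only when $\E(f)$ is nonempty and bounded.

Let $n\geq2$, let $\F$ be $\R$ or $\mathbb{C}$, and let $\Pi_n$ be the cone of positive semidefinite matrices in the space of $n\times n$ Hermitian matrices over $\F$. Here we take $\varphi_0=\tr$. Put
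\[
\beta:=\dim_\R\F,\qquad N:=2^{\beta\lfloor n^2/4\rfloor/2},\qquad
\omega:=\begin{cases}1&\mbox{if }\F=\mathbb{C},\\ 2^n&\mbox{if }\F=\R.\end{cases}
\]
All constants implied by $O(\cdot)$ for these cones are absolute.

\begin{theorem}\label{thm:lower}
There is an order-preserving homogeneous map $f_0\colon\Pi_n^\circ\to\Pi_n^\circ$, all of whose values are multiples of the identity $I$, with the following properties.
\begin{enumerate}[(a)]
\item A sound procedure that halts on $f_0$ makes at least $N/2$ evaluations.
\item Suppose that a randomised procedure halts with probability at most $1/3$ whenever $\E(f)$ is empty or unbounded. If it halts on $f_0$ within $q$ evaluations with probability at least $2/3$, then $q\geq N/4$.
\item Let $\tau>0$, and suppose that an evaluation at $X$ may return any matrix between $(1+\tau)^{-1}f(X)$ and $(1+\tau)f(X)$. Then (a) and (b) hold, with exact values returned for $f_0$, even if the restriction on halting is imposed only when $\E(f)$ is empty.
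\end{enumerate}
\end{theorem}

For the upper bound put $\rho_n:=1/(40n^2)$. If $f\colon\Pi_n^\circ\to\Pi_n^\circ$ has a unique positive eigenvector $U$, then
\[
\eta(f):=\min\{d_H(X,f(X))\colon d_H(X,U)=\rho_n\}
\]
is positive by compactness, and we define the {\em condition number} of $f$ by
\[
\kappa(f):=\max\{e^{d_H(U,I)},\,1/\eta(f)\}.
\]
As $\eta(f)\leq2\rho_n$, we always have $\kappa(f)\geq20n^2$. If $f$ contracts $d_H$ by a factor $1-\gamma$, then $\eta(f)\geq\gamma\rho_n$. For the map in Theorem \ref{thm:lower} we have $\kappa(f_0)=40n^2$.

\begin{theorem}\label{thm:upper}
There is a sound deterministic procedure on $\Pi_n$ that halts on every order-preserving homogeneous map $f$ with a unique positive eigenvector after
\[
O\big(n^6(\log n)\,\omega N\log\kappa(f)\big)
\]
evaluations. The procedure does not need to know $\kappa(f)$.
\end{theorem}

\section{Illumination on a general cone}
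For $x\in C^\circ$ the seminorm $\|v\|_x:=M(v/x)-m(v/x)$ induces a norm on $V/\R x$. Its unit ball $B_x$ is the image of the order interval $[0,x]$, and the boundary points of $B_x$ are the classes of the vectors $y\in\partial C$ with $M(y/x)=1$. For the standard cone and $x=(1,\ldots,1)$ this is the variation norm ball of \cite{LW}. For $\Pi_n$ and $x=I$ the seminorm is the difference between the largest and the smallest eigenvalue.

We say that $v\in V$ {\em illuminates $y\in V$ at $x$} if $\|y+\lambda v\|_x<\|y\|_x$ for some $\lambda>0$. The {\em illumination number} $i(B_x)$ is the least number of vectors needed to illuminate all nonzero $y\in\partial C$ at $x$. This is the usual illumination number of the convex body $B_x$, see \cite[Chapter VI]{BMS}.

Illumination is an open condition on $(v,y,x)$. The function $\lambda\mapsto\|y+\lambda v\|_x$ is convex, and by computing its right derivative at $0$ we find that $v$ illuminates $y$ at $x$ if and only if
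\[
\max_{\varphi\in S_x^+(y)}\varphi(v)<\min_{\psi\in S_x^-(y)}\psi(v).
\]
So (\ref{eq:test}) says that $f(x)$ illuminates $y$ at $x$. Note that the condition is unchanged if $v$ is replaced by $\mu v+\nu x$ with $\mu>0$ and $\nu\in\R$.

The next lemma plays the role of the degree argument in \cite[Section 3]{LLN}.

\begin{lemma}\label{lem:stable}
Let $f,g\colon C^\circ\to C^\circ$ be order-preserving and homogeneous, $u\in\E(f)\cap\Sigma$ and $\rho>0$. Put $K:=\{x\in\Sigma\colon d_H(x,u)\leq\rho\}$, and suppose that
\[
\eta:=\min\{d_H(x,f(x))\colon d_H(x,u)=\rho\}>0.
\]
If $d_H(f(x),g(x))<\eta/2$ on $K$, then $g$ has an eigenvector in $K$. Consequently, for each $z\in C^\circ$ there exist $x\in K$ and $\mu,\nu>0$ with $f(x)=\nu x-\mu z$.
\end{lemma}
\begin{proof}
Let $\pi\colon\Sigma\to K$ be the radial retraction with centre $u$. By Brouwer's theorem there is $x\in K$ with $x=\pi(x')$, where $x':=g(x)/\varphi_0(g(x))$. If $x'\neq x$, then $d_H(x,u)=\rho$ and $x$ lies on the segment from $u$ to $x'$. Hence
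\[
\rho+d_H(x,g(x))=d_H(u,g(x))\leq d_H(u,f(x))+d_H(f(x),g(x))<\rho+\eta/2.
\]
This gives $d_H(x,f(x))<\eta$, which is impossible. For the last assertion take $g(x):=f(x)+\varepsilon\varphi_0(f(x))z$ with $\varepsilon>0$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
We first observe that if $g$ is order-preserving and homogeneous and $g(w)=rw$ with $w\in C^\circ$, then there is no $x$ at which $g(x)$ illuminates $w$. Indeed, applying $g$ to $m(w/x)x\leq w\leq M(w/x)x$ gives
\[
m(w/x)g(x)\leq rw\leq M(w/x)g(x),
\]
so that $\psi(g(x))\leq r\leq\varphi(g(x))$ for $\varphi\in S_x^+(w)$ and $\psi\in S_x^-(w)$.

Suppose that $\E(f)$ is empty or unbounded. Then there are order-preserving homogeneous maps $f_k$ converging pointwise to $f$, and $w_k\in\E(f_k)\cap\Sigma$ converging to a nonzero $y\in\partial C$. In the unbounded case take $f_k=f$. In the empty case fix $z\in C^\circ$ and take $f_k(x):=f(x)+k^{-1}\varphi_0(f(x))z$. After normalisation this map sends $\Sigma$ into a compact convex subset of $\Sigma$, so it has an eigenvector $w_k\in\Sigma$. A limit point of $(w_k)$ in $\Sigma$ would belong to $\E(f)$, so a subsequence converges to the boundary. Now if $f(x)$ illuminated $y$ at $x$, then $f_k(x)$ would illuminate $w_k$ at $x$ for large $k$, contrary to the observation. Thus there is no test set.

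Conversely, suppose that $\E(f)$ is nonempty and bounded. Take $K$ as in Lemma \ref{lem:stable}, with $\rho$ larger than the diameter of $\E(f)$. Let $y$ lie in the relative boundary $\partial\Sigma$. The vector $-y$ illuminates $y$ at every point. As $K$ is compact, there are $z\in C^\circ$ close to $y$ and a neighbourhood of $y$ whose points are all illuminated by $-z$ at every point of $K$. The lemma gives $x\in K$ with $f(x)=\nu x-\mu z$, and (\ref{eq:test}) holds for this $x$ throughout the neighbourhood. Finitely many of these neighbourhoods cover $\partial\Sigma$.
\end{proof}

By openness and the compactness of $\partial\Sigma$, a small perturbation of a test set is again a test set. So Algorithm \ref{alg:random} halts almost surely when $\E(f)$ is nonempty and bounded. We now count the test vectors. The {\em width} of $C$ is the largest number of pairwise incomparable faces of $C$.

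\begin{theorem}\label{thm:illum}
Let $u\in C^\circ$. The maximum of $t(f)$ over the order-preserving homogeneous maps whose unique positive eigenvector is $u$ equals $i(B_u)$. If $C$ is polyhedral, then $t(f)$ is at most the width of $C$ whenever $\E(f)$ is nonempty and bounded.
\end{theorem}
\begin{proof}
We may assume that $u\in\Sigma$. Put $p:=i(B_u)$. By adding multiples of $u$ we can choose an illuminating set for $B_u$ of the form $-z_1,\ldots,-z_p$ with $z_j\in C^\circ$. By openness and compactness there is a ball $K$ about $u$ such that each $y\in\partial\Sigma$ is illuminated by one and the same $-z_j$ at all points of $K$. If $u$ is the unique positive eigenvector of $f$, then Lemma \ref{lem:stable} gives $x_j\in K$ with $f(x_j)=\nu_jx_j-\mu_jz_j$. These $p$ points form a test set.

Next let $f(x):=\varphi_0(x)u$, and let $\mathcal{X}\subset C^\circ$ have fewer than $p$ points. There is $y\in\partial C$ with $M(y/u)=1$ which is not illuminated at $u$ by $-x$ for any $x\in\mathcal{X}$. So the functions
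\[
a(x):=\min_{\varphi\in S_u^+(y)}\varphi(x)\mbox{\quad and\quad}b(x):=\max_{\psi\in S_u^-(y)}\psi(x)
\]
satisfy $a\leq b$ on $\mathcal{X}$. The map $g(x):=\max\{a(x),b(x)\}y+b(x)(u-y)$ on $C^\circ$ is order-preserving and homogeneous. It fixes $u+sy$ for all $s\geq0$, so it has no test set. But $g(x)$ is a positive multiple of $f(x)$ for $x\in\mathcal{X}$. Hence $\mathcal{X}$ is not a test set for $f$ either.

Finally, let $C$ be polyhedral, and take $K$ as in the proof of Theorem \ref{thm:test}. By Dilworth's theorem it suffices to find one test vector for each chain $F_1\subset\cdots\subset F_k$ of nonzero proper faces. Choose $y_j$ in the relative interior of $F_j$ and $y_{k+1}\in C^\circ$, and put $z:=\sum_{j=1}^{k+1}\tau^jy_j$. The vertices of $S_x$ are the normalised facet functionals. Let $y$ be in the relative interior of $F_j$. The vertices of $S_x^-(y)$ vanish on $F_j$, so their values at $z$ are at most $c_1\tau^{j+1}$. The vertices of $S_x^+(y)$ are positive at $y_j$, so their values at $z$ are at least $c_2\tau^j$. Here $c_1,c_2>0$ do not depend on $y$, on $x\in K$ or on $\tau\in(0,1)$. Thus for small $\tau$ the vector $-z$ illuminates all these points $y$ at every $x\in K$, and Lemma \ref{lem:stable} supplies the test vector.
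\end{proof}

For $\R^n_{\geq0}$ both numbers in Theorem \ref{thm:illum} equal $\binom{n}{\lceil n/2\rceil}$, by \cite{LW} and by Sperner's theorem. For the semidefinite cone we obtain the following counterpart at the end of Section 5.

\begin{corollary}\label{cor:illum}
For the cone $\Pi_n$ we have $N/2\leq i(B_I)=O(n^2(\log n)\,\omega N)$.
\end{corollary}

A lower bound for $t(f)$ need not be a lower bound for sound procedures. The reason is that (\ref{eq:test}) sees only the ray of $f(x)$, whereas one can also compare eigenvalue estimates obtained at different points, as in \cite[Theorem 3.1]{Li}. For example, let $\mathbf{1}:=(1,\ldots,1)$ and let $f(x):=n^{-1}(\sum_ix_i)\mathbf{1}$ on $\R^n_{>0}$, so that $t(f)=\binom{n}{\lceil n/2\rceil}$. If $g$ agrees with $f$ at the $n+1$ points $\mathbf{1}$ and $\mathbf{1}-e_i/2$, then $\E(g)$ is nonempty and bounded. Indeed, all positive eigenvectors of $g$ have eigenvalue $1$, and one with $\max_jw_j=1$ and $w_i\leq1/2$ would satisfy $w=g(w)\leq(1-\frac1{2n})\mathbf{1}$. This is why the map $f_0$ in Theorem \ref{thm:lower} has to be chosen with care.

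We end the section by showing that the uniform bound for polyhedral cones has no analogue on $\Pi_n$.

\begin{proposition}\label{prop:nobound}
For every $n\geq2$ and $q\geq1$ there is an order-preserving homogeneous map $f$ on $\Pi_n^\circ$, with $\E(f)$ nonempty and bounded, on which no sound procedure halts within $q$ evaluations.
\end{proposition}
\begin{proof}
First let $n=2$. The set $\mathcal{H}:=\{X\in\Pi_2^\circ\colon\det X=1\}$ with the metric $d_H$ is a rescaled real hyperbolic space of dimension $\beta+1$, and $M(X/Y)=e^{d_H(X,Y)/2}$ on $\mathcal{H}$. So the homogeneous extension of any nonexpansive self-map of $\mathcal{H}$ is order-preserving.

Let $f$ be the nearest point projection onto the closed ball $K$ of radius $R$ about $I$. For a geodesic ray $\Gamma$ from $I$, let $g_\Gamma$ be the nearest point projection onto the closed geodesically convex hull of $K\cup\Gamma$. These maps are nonexpansive and agree on $K$, and $\E(g_\Gamma)$ is unbounded. If $X\notin K$ and $\Gamma$ does not cross the hyperplane tangent to $K$ at $f(X)$, then the hull lies in a half-space whose nearest point to $X$ is $f(X)$, so $g_\Gamma(X)=f(X)$. The proportion of rays from $I$ that cross a given hyperplane at distance $R$ is less than $1/q$ for large $R$. Then any $q$ values of $f$ are shared by some $g_\Gamma$.

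For $n>2$ replace each of these maps $g$ by $X\mapsto g(X')\oplus\tr(g(X'))I_{n-2}$, where $X'$ is the upper left $2\times2$ block of $X$. The positive eigenvectors of the new map are the matrices $X'\oplus\tr(X')I_{n-2}$ with $X'\in\E(g)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
In \cite{LW} a single vector can deal with at most one member of an antichain. Here the antichain consists of all subspaces of a given dimension, and we estimate the proportion of them that a single matrix can deal with. Random subspaces are always distributed according to the rotation invariant probability measure. The first lemma is a short computation with Wishart matrices, and may well be known.

\begin{lemma}\label{lem:product}
Let $1\leq k<n$ and $l:=n-k$. Suppose that the Hermitian matrix $H$ has eigenvalues $a_1,\ldots,a_k>0$ and $-b_1,\ldots,-b_l<0$. If $L$ is a random $k$-dimensional subspace of $\F^n$, then
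\[
\Prob(H\mbox{ is positive definite on }L)\leq\prod_{i=1}^k\prod_{j=1}^l\Big(\frac{a_i}{a_i+b_j}\Big)^{\beta/2},
\]
with equality if $\F=\mathbb{C}$.
\end{lemma}
\begin{proof}
We may assume that $H=A\oplus(-B)$, where $A=\mathrm{diag}(a_i)$ and $B=\mathrm{diag}(b_j)$. Realise $L$ as the column space of an $n\times k$ matrix $G$ whose entries are independent with density proportional to $e^{-|z|^2}$ on $\F$. Let $G_1$ consist of the first $k$ rows of $G$ and $G_2$ of the remaining ones. The event in question is that $G_1^*AG_1-Y$ is positive definite, where $Y:=G_2^*BG_2$.

The matrix $Y$ is independent of $G_1$, and its law is invariant under unitary conjugation (orthogonal conjugation if $\F=\R$). As $G_1^*AG_1$ is conjugate in this sense to $W:=A^{1/2}G_1G_1^*A^{1/2}$, we may replace it by $W$ without changing the probability. The Wishart matrix $W$ has density
\[
c\,(\det W)^{\beta/2-1}e^{-\tr(A^{-1}W)}
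\]
on the positive definite matrices, see \cite{Go} and \cite[Theorem 3.2.1]{Mu}. By translating the variable of integration we find that, given $Y$, the probability that $W-Y$ is positive definite equals
\[
c\int_{\Pi_k^\circ}\det(W+Y)^{\beta/2-1}e^{-\tr(A^{-1}(W+Y))}\,dW\leq e^{-\tr(A^{-1}Y)}.
\]
Here we used that $\det(W+Y)\geq\det W$ and $\beta\leq2$, and there is equality if $\beta=2$. Finally,
\[
\tr(A^{-1}Y)=\sum_{i,j}\frac{b_j}{a_i}|(G_2)_{ji}|^2,
\]
and each entry $z$ of $G$ satisfies $\mathbb{E}\,e^{-s|z|^2}=(1+s)^{-\beta/2}$ for $s\geq0$.
\end{proof}

For the rest of this section let $k:=\lfloor n/2\rfloor$ and $l:=n-k$, so that $N=2^{\beta kl/2}$, and let $L$ be a random $k$-dimensional subspace.

\begin{corollary}\label{cor:product}
Every Hermitian matrix $H$ satisfies
\[
\Prob(H\mbox{ is positive definite on }L)\cdot\Prob(H\mbox{ is negative definite on }L^\perp)\leq N^{-2}.
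\]
\end{corollary}
\begin{proof}
If both factors are nonzero, then $H$ has exactly $k$ positive and $l$ negative eigenvalues. Apply Lemma \ref{lem:product} to $(H,L)$ and to $(-H,L^\perp)$. The product is then at most
\[
\prod_{i,j}\Big(\frac{a_ib_j}{(a_i+b_j)^2}\Big)^{\beta/2}\leq4^{-\beta kl/2}=N^{-2}.\qedhere
\]
\end{proof}

For $X\in\Pi_n^\circ$ define
\[
a_L(X):=\min_{\xi\in L,\,|\xi|=1}\langle X\xi,\xi\rangle\mbox{\quad and\quad}b_L(X):=\max_{\xi\in L^\perp,\,|\xi|=1}\langle X\xi,\xi\rangle,
\]
and consider the quantile
\[
\theta(X):=\min\{s\in\R\colon\Prob(a_L(X)>s)\leq1/N\}.
\]
The minimum exists because the probability is right-continuous in $s$ and $N>1$. All three functions are order-preserving and homogeneous, and their values lie between the smallest and the largest eigenvalue of $X$.

\begin{lemma}\label{lem:quantile}
For each $X\in\Pi_n^\circ$ we have $\Prob\big(a_L(X)\leq\theta(X)\leq b_L(X)\big)\geq1-2/N$.
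\end{lemma}
\begin{proof}
By definition $\Prob(a_L(X)>\theta(X))\leq1/N$. If $s<\theta(X)$, then $X-sI$ is positive definite on $L$ with probability greater than $1/N$. So Corollary \ref{cor:product} gives $\Prob(b_L(X)<s)<1/N$. Letting $s$ increase to $\theta(X)$ we get $\Prob(b_L(X)<\theta(X))\leq1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $P_L$ be the orthogonal projection onto $L$, and define
\begin{align*}
f_0(X)&:=\theta(X)I,\\
g_L(X)&:=\max\{a_L(X),\theta(X)\}P_L+\min\{b_L(X),\theta(X)\}(I-P_L).
\end{align*}
These are order-preserving homogeneous self-maps of $\Pi_n^\circ$. The map $g_L$ fixes $sP_L+(I-P_L)$ for all $s\geq1$, so $\E(g_L)$ is unbounded. By Lemma \ref{lem:quantile}, the maps $g_L$ and $f_0$ agree at $q$ given points with probability at least $1-2q/N$.

Suppose that a procedure halts on $f_0$ after $q$ evaluations. Then it runs in the same way on each $g_L$ that agrees with $f_0$ at the $q$ points used. If $q<N/2$, such an $L$ exists and the procedure is not sound. This proves (a).

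For (b), fix the internal randomness and argue in the same way. Averaging shows that the procedure halts on $g_L$, for a random $L$, with probability at least $\frac23(1-2q/N)$. This number is at most $1/3$, so $q\geq N/4$.

For (c), let $g_{L,\tau}$ be obtained from $g_L$ by multiplying the coefficient of $P_L$ by $1+\tau$. A positive eigenvector of $g_{L,\tau}$ must have the form $X=sP_L+s'(I-P_L)$, so that $a_L(X)=s$ and $b_L(X)=s'$. Its eigenvalue would be at least $1+\tau$ on $L$ and at most $1$ on $L^\perp$. Thus $\E(g_{L,\tau})$ is empty. Since $g_L(X)$ is always an admissible answer for $g_{L,\tau}(X)$, the preceding arguments apply unchanged.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
We first construct a small illuminating set, and then show how to find test vectors that realise it. By a projection we mean an orthogonal projection other than $0$ and $I$, and $\|\cdot\|$ denotes the operator norm.

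\begin{lemma}\label{lem:ball}
Let $Q$ be a projection of rank $k$, put $l:=n-k$, and let $L$ be a random $k$-dimensional subspace. Then for $0<r<1$,
\[
\Prob(\|P_L-Q\|<r)\geq r^{\beta kl}/\omega.
\]
\end{lemma}
\begin{proof}
For projections of equal rank we have $\|P_L-Q\|=\|(I-Q)P_L\|$. So the event is that $r^2Q-(1-r^2)(I-Q)$ is positive definite on $L$. If $\F=\mathbb{C}$, its probability is $r^{2kl}$ by Lemma \ref{lem:product}.

Let $\F=\R$. By passing to orthogonal complements we may assume that $k\leq l$, and we may take $Q$ to be the projection onto the first $k$ coordinates. With $G$ as in the proof of Lemma \ref{lem:product}, let $G^*G=R^*R$ be the Cholesky factorisation and write $G_2^*G_2=R^*TR$. The event is that $r^2I-T$ is positive definite. By \cite[Theorem 3.3.1]{Mu}, the matrix $T$ has density proportional to
\[
(\det T)^{(l-k-1)/2}\det(I-T)^{-1/2}
\]
on the interior of $[0,I]$. Scaling the variable of integration by $r^2$ shows that the probability equals
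\[
r^{kl}\,\mathbb{E}\big[\det(I-T)^{1/2}\det(I-r^2T)^{-1/2}\big]\geq r^{kl}\,\mathbb{E}\det(I-T).
\]
Now $\det(I-T)=(\det G_1)^2/\det(G^*G)$. By the Cauchy-Binet formula and symmetry, this has expectation $\binom nk^{-1}\geq2^{-n}$.
\end{proof}

Put $s:=(1-n^{-2})/2$. The next lemma uses the random covering method of Rogers \cite{Ro}.

\begin{lemma}\label{lem:cover}
There is a set $\mathcal{Q}$ of $O(n^2(\log n)\,\omega N)$ projections such that every projection $P$ satisfies $\|P-Q\|^2\leq s$ for some $Q\in\mathcal{Q}$.
\end{lemma}
\begin{proof}
Fix a rank $k$, and put $l:=n-k$ and $\delta:=\sqrt s/n^2$. Let $\mathcal{N}$ be a maximal $\delta$-separated set of projections of rank $k$. The open balls of radius $\delta/2$ about its points are disjoint, so Lemma \ref{lem:ball} gives $\log|\mathcal{N}|=O(n^2\log n)$. By the same lemma and Bernoulli's inequality, a ball of radius $\sqrt s-\delta$ has measure at least
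\[
\omega^{-1}2^{-\beta kl/2}(1-n^{-2})^{3\beta kl/2}\geq\omega^{-1}2^{-\beta kl/2}(1-n^{-2})^{3n^2/4}\geq\frac{2^{-\beta kl/2}}{4\omega}=:p_k.
\]
Choose $\lceil(1+\log|\mathcal{N}|)/p_k\rceil$ such balls with independent random centres. The expected number of uncovered points of $\mathcal{N}$ is at most $1/e$, so some choice covers $\mathcal{N}$. Every projection of rank $k$ is then within $\sqrt s$ of a centre. It remains to sum over $k$, using $kl=n^2/4-(k-n/2)^2$.
\end{proof}

\begin{lemma}\label{lem:margin}
Let $Y\in\partial\Pi_n$ be nonzero, let $P$ be the projection onto its range, and let $Q$ be a projection with $\|P-Q\|^2\leq s$. If $I\leq X\leq(1+\gamma)I$, where $\gamma:=1/(8n^2)$, then
\[
\varphi(I+Q)-\psi(I+Q)\geq\frac1{2n^2}\mbox{\quad for all }\varphi\in S_X^+(Y)\mbox{ and }\psi\in S_X^-(Y).
\]
\end{lemma}
\begin{proof}
It suffices to consider extreme points of $S_X$. These have the form $H\mapsto\langle H\xi,\xi\rangle/\langle X\xi,\xi\rangle$ with $|\xi|=1$. If $\psi\in S_X^-(Y)$ is given by $\xi$, then $P\xi=0$, and hence $\psi(I+Q)\leq1+|Q\xi|^2\leq1+s$.

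If $\varphi\in S_X^+(Y)$ is given by $\xi$, then $\xi$ is in the kernel of the positive semidefinite matrix $M(Y/X)X-Y$. So $\zeta:=X\xi$ satisfies $P\zeta=\zeta$. Moreover, $|\zeta|\geq1$ and $|\zeta-\xi|\leq\gamma$. It follows that $|Q\zeta|^2=|\zeta|^2-|(P-Q)\zeta|^2\geq1-s$, and therefore $|Q\xi|^2\geq(\sqrt{1-s}-\gamma)^2\geq1-s-2\gamma$. Thus
\[
\varphi(I+Q)\geq\frac{2-s-2\gamma}{1+\gamma}\geq2-s-4\gamma.
\]
The difference is at least $1-2s-4\gamma=1/(2n^2)$.
\end{proof}

The test vectors will be approximate eigenvectors of strict contractions. Plain iteration would give a bound that is polynomial in $\kappa(f)$. To get a logarithmic one we discard a fixed fraction of the candidates with each evaluation. This strategy is due to Chen, Li and Yannakakis \cite{CLY} for the supremum norm, and was extended to $\ell_p$-norms in \cite{HLSW}. In Hilbert's metric suitable evaluation points are provided by a theorem of Greenberg \cite{Gr} on majority voting. We include the short proof of the case we need.

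\begin{lemma}[Greenberg]\label{lem:vote}
Let $K\subset\Sigma$ be compact and convex, and let $\mathcal{A}\subset K$ be finite and nonempty. There is $x\in K$ such that for each $y\in K$ at most $(1-1/D)|\mathcal{A}|$ points of $\mathcal{A}$ are strictly closer to $y$ than to $x$ under $d_H$.
\end{lemma}
\begin{proof}
Say that $y$ {\em beats} $x$ if more than $(1-1/D)|\mathcal{A}|$ points of $\mathcal{A}$ are strictly closer to $y$ than to $x$. Suppose that every $x\in K$ is beaten. The points beaten by a given $y$ form an open set. So a partition of unity yields a continuous self-map of $K$ sending each $x$ to a convex combination of points that beat $x$. Let $x$ be a fixed point. As $\Sigma$ has dimension $D-1$, Carath\'eodory's theorem shows that $x$ is a convex combination of $D$ points that beat it. Some $a\in\mathcal{A}$ is strictly closer to each of these $D$ points than to $x$. This contradicts the convexity of the open balls about $a$.
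\end{proof}

\begin{lemma}\label{lem:approx}
Let $h\colon\Pi_n^\circ\to\Pi_n^\circ$ be order-preserving and homogeneous, $I\leq Z\leq2I$ and $0<\varepsilon\leq1/2$. Then
\[
g(X):=h(X)+\varepsilon\tr(h(X))Z
\]
has a unique positive eigenvector $\widehat X$. With $O(n^4\log(n/\varepsilon))$ evaluations of $h$ one can find $X$, together with $h(X)$, such that
\[
d_H(X,g(X))\leq\varepsilon\rho_n\mbox{\quad and\quad}d_H(X,\widehat X)\leq\rho_n.
\]
If $h$ has a unique positive eigenvector $U$ and $\varepsilon\leq\kappa(h)^{-3}$, then $d_H(X,U)\leq2\rho_n$.
\end{lemma}
\begin{proof}
Write $g=T\circ h$ with $T(Y):=Y+\varepsilon\tr(Y)Z$. If $Y\in\Pi_n$ has trace $1$, then $\varepsilon Z\leq T(Y)\leq(1+\varepsilon)Z$. So, after normalisation, $T$ maps into the closed ball $K\subset\Sigma$ of radius $R:=\log(1+1/\varepsilon)$ about $Z/\tr Z$. Birkhoff's theorem \cite[Theorem 2.9]{LNSurvey} says that a positive linear map whose image has $d_H$-diameter $\Delta$ has Lipschitz constant $\tanh(\Delta/4)$. Hence $g$ has Lipschitz constant at most
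\[
\tanh(R/2)=\frac1{1+2\varepsilon}\leq1-\varepsilon,
\]
and it has a unique eigenvector $\widehat X$ in $\Sigma$, which lies in $K$.

Put $\delta:=\varepsilon\rho_n$ and $\sigma:=\varepsilon\delta/8$. All matrices in $K$ have their eigenvalues in $[\varepsilon/(4n),1]$. So two of them at norm distance at most $\sigma\varepsilon/(8n)$ are at $d_H$-distance at most $\sigma$. By the usual volume estimate, $K$ has a $\sigma$-net $\mathcal{A}_0\subset K$ for $d_H$ with $\log|\mathcal{A}_0|=O(n^2\log(n/\varepsilon))$.

Given $\mathcal{A}_j$, choose $X_j\in K$ by Lemma \ref{lem:vote} and evaluate $g(X_j)$. If $d_H(X_j,g(X_j))\leq\delta$, stop and return $X:=X_j$. Otherwise let $\mathcal{A}_{j+1}$ consist of the points of $\mathcal{A}_j$ that are strictly closer to $g(X_j)$ than to $X_j$. Then $|\mathcal{A}_{j+1}|\leq(1-n^{-2})|\mathcal{A}_j|$, since $D\leq n^2$.

Let $A\in\mathcal{A}_0$ be within $\sigma$ of $\widehat X$. If we do not stop at stage $j$, then $d_H(X_j,\widehat X)>\delta/2$, so that
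\[
d_H(A,X_j)-d_H(A,g(X_j))\geq\varepsilon\,d_H(X_j,\widehat X)-2\sigma>0.
\]
Thus $A$ is never discarded, and we stop after at most $1+n^2\log|\mathcal{A}_0|$ evaluations. The point returned satisfies $d_H(X,\widehat X)\leq\delta+(1-\varepsilon)d_H(X,\widehat X)$, which gives $d_H(X,\widehat X)\leq\rho_n$.

For the last assertion write $\kappa:=\kappa(h)$, and recall that $\kappa\geq20n^2$. If $d_H(Y,U)\leq\rho_n$, then $d_H(h(Y),I)\leq\rho_n+\log\kappa$, so the extreme eigenvalues of $h(Y)$ have ratio at most $2\kappa$. Hence $\tr(h(Y))Z\leq4n\kappa\,h(Y)$, and
\[
d_H(h(Y),g(Y))\leq4n\kappa\varepsilon<\frac1{2\kappa}\leq\frac{\eta(h)}2.
\]
Lemma \ref{lem:stable} now gives $d_H(\widehat X,U)\leq\rho_n$.
\end{proof}

We can now describe the procedure. Fix $\mathcal{Q}$ as in Lemma \ref{lem:cover}.

\begin{algorithm}\label{alg:main}
For $j=0,1,2,\ldots$ put $\varepsilon:=n^{-2^j}$ and perform the following steps.
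\begin{description}
\item[Step 1] Apply Lemma \ref{lem:approx} to $f$ with $Z=I$, and call the result $X_0$. Define
\[
h(X):=X_0^{-1/2}f(X_0^{1/2}XX_0^{1/2})X_0^{-1/2}.
\]
\item[Step 2] For each $Q\in\mathcal{Q}$ apply Lemma \ref{lem:approx} to $h$ with $Z=I+Q$, and call the result $X_Q$.
\item[Step 3] Halt if $\{X_Q\colon Q\in\mathcal{Q}\}$ is a test set for $h$.
\end{description}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The map $h$ is conjugate to $f$ by a linear automorphism of $\Pi_n$, and such automorphisms are isometries of $d_H$. So Algorithm \ref{alg:main} is sound by Theorem \ref{thm:test}.

Suppose that $f$ has a unique positive eigenvector, and consider a round in which $\varepsilon\leq\kappa(f)^{-3}$. By Lemma \ref{lem:approx} the eigenvector of $h$ is within $2\rho_n$ of $I$. As $\eta(h)=\eta(f)$, it follows that $\kappa(h)\leq\kappa(f)$. A second application of the lemma gives
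\[
d_H(X_Q,I)\leq4\rho_n=\frac1{10n^2}\leq\log\Big(1+\frac1{8n^2}\Big)\mbox{\quad for all }Q\in\mathcal{Q}.
\]

Let $Y\in\partial\Pi_n$ be nonzero, and choose $Q\in\mathcal{Q}$ within $\sqrt s$ of the projection onto the range of $Y$. Condition (\ref{eq:test}) is unaffected by scaling the test vector, so we may assume that $X:=X_Q$ satisfies the hypothesis of Lemma \ref{lem:margin}. Put $\mu:=\tr h(X)$ and $G:=h(X)+\varepsilon\mu(I+Q)$. Then $G\leq2\mu I\leq2\mu X$ and $d_H(X,G)\leq\varepsilon\rho_n$, so that
\[
\|G\|_X\leq2\mu(1-e^{-\varepsilon\rho_n})\leq2\mu\varepsilon\rho_n.
\]
For $\varphi\in S_X^+(Y)$ and $\psi\in S_X^-(Y)$, Lemma \ref{lem:margin} now yields
\[
\varphi(h(X))-\psi(h(X))\leq\|G\|_X-\frac{\varepsilon\mu}{2n^2}\leq\varepsilon\mu\Big(\frac1{20n^2}-\frac1{2n^2}\Big)<0.
\]
Thus the points $X_Q$ form a test set for $h$, and the algorithm halts.

Round $j$ uses $O(|\mathcal{Q}|\,n^42^j\log n)$ evaluations. The first $j$ with $n^{2^j}\geq\kappa(f)^3$ satisfies $2^j\log n\leq6\log\kappa(f)$. So the total number of evaluations is $O(|\mathcal{Q}|\,n^4\log\kappa(f))$, and Lemma \ref{lem:cover} completes the proof.
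\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:illum}]
Lemma \ref{lem:margin} with $X=I$ shows that the matrices $-Q$, for $Q\in\mathcal{Q}$, illuminate $B_I$. This gives the upper bound. By Theorem \ref{thm:illum} the map $f_0$ has a test set with at most $i(B_I)$ points. The procedure that evaluates its input on this set, and halts if it is a test set, is sound. So $i(B_I)\geq N/2$ by Theorem \ref{thm:lower}(a).
\end{proof}

\end{document}
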